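# Planning for the Maximum Reward in Stochastic Environments: How Much Memory Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

In deterministic systems, Wang et al. (2020) compute near-optimal Markov policies for many objective functions, and they ask about stochastic environments. We determine how far such a guarantee extends for the objective $\mathbb E[\max_h r_h]$, in finite-horizon tabular MDPs with rewards in $[0,1]$. The benchmark is the best history-dependent policy, and worst cases range over all horizons. The worst-case additive loss of the best Markov policy is exactly $1/e$, and Markov policies guarantee no constant fraction of the optimum. In contrast, one bit of memory, updated after each observed transition, always secures $1/10$ of the optimum. With $m$ memory states, the worst-case additive loss is $\Theta(1/m^2)$. All three guarantees come with efficient algorithms. For $\mathbb E[\min_h r_h]$, the worst-case loss is $\Theta(1/m)$, and no fixed $m$ secures a constant fraction.

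## 1 Introduction

Many decision-making tasks score a trajectory by a function $f(r_1,\dots,r_H)$ other than the sum of its rewards. Wang, Zhong, Du, Salakhutdinov and Yang [1] give an approximation scheme for a large class of such functions in deterministic systems. Their motivating examples include the following.

1. The maximum reward, which describes a search for one excellent outcome.
2. The minimum reward, which describes safe control.
3. The sum of the $K$ largest rewards, which describes an agent with limited capacity.

Their algorithm records histograms of rewards while planning, but its output is a Markov policy, which reads only the current state and time step. This loses nothing, since a Markov policy can follow any trajectory of a deterministic system. They leave stochastic environments as an open direction.

With stochastic transitions, the same state can be reached with different past rewards. For the maximum reward, the standard remedy is to store the running maximum. Rounding it to a grid gives additive error $\varepsilon$ with about $1/\varepsilon$ memory states. This suggests a quantitative question.

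> *How much must a policy remember in order to plan for the maximum reward?*

### 1.1 Our Contributions

We work with finite-horizon tabular MDPs with rewards in $[0,1]$. The time step is part of the state.

**Definition 1.1** (Memory). *An $m$-state policy keeps a variable $q_h\in[m]$, starting from a fixed $q_1$. It plays $a_h=\pi(s_h,q_h)$ and then sets $q_{h+1}=\sigma(s_h,q_h,s_{h+1})$. We write $\mathrm{OPT}_m$ for the largest value of $\mathbb E[f(r_1,\dots,r_H)]$ among $m$-state policies, and $\mathrm{OPT}$ for the largest value among all history-dependent policies.*

Markov policies are the case $m=1$, and one bit of memory is the case $m=2$. Let $\psi(v)=v+v\ln(1/v)$, with $\psi(0)=0$. Our first result gives the exact worst case for Markov policies.

**Theorem 1.2** (No Memory). *Let $f=\max$. A polynomial-time algorithm finds a Markov policy whose value $v$ satisfies $\mathrm{OPT}\le\psi(v)$. Conversely, for every $v\in(0,1)$ and $\varepsilon>0$, there is an MDP, with horizon depending on $v$ and $\varepsilon$, in which*
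$$\mathrm{OPT}_1\le v+\varepsilon\qquad\text{and}\qquad \mathrm{OPT}_2\ge\psi(v)-\varepsilon .$$
*Hence the supremum of $\mathrm{OPT}-\mathrm{OPT}_1$ is $1/e$, and the infimum of $\mathrm{OPT}_1/\mathrm{OPT}$ is $0$.*

The maximum satisfies all three conditions imposed in [1]. So, against the true optimum, no stochastic extension of their theorem that outputs Markov policies can guarantee error below $1/e$, whatever its running time.

The running maximum can range over arbitrarily many scales. One might therefore expect every fixed amount of memory to have an unbounded ratio as well. This is false already for one bit.

**Theorem 1.3** (One Bit). *Let $f=\max$. A polynomial-time algorithm finds a two-state policy of value at least $\mathrm{OPT}/10$.*

We also determine the additive loss for every memory size, up to a constant factor.

**Theorem 1.4** (General Memory). *Let $f=\max$. There is an absolute constant $C$ such that, for every $m$, an $m$-state policy of value at least $\mathrm{OPT}-C/m^2$ can be found in time polynomial in the input size and $m$. For every $m$, some MDP with $H=4$ has $\mathrm{OPT}-\mathrm{OPT}_m\ge 1/(64m^2)$.*

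Thus $\Theta(1/\sqrt\varepsilon)$ states are sufficient, and in the worst case necessary, for error $\varepsilon$. This is a quadratic saving over the grid.

**Symmetric Norms.** One bit also secures $\mathrm{OPT}/20$ for every $\ell_p$ norm, and $\mathrm{OPT}/32$ for the sum of the $K$ largest rewards (Corollary 5.2).

**The Minimum Reward.** For $f=\min$, the worst-case loss is $\Theta(1/m)$, and no fixed $m$ secures a constant fraction of $\mathrm{OPT}$ (Proposition 7.2). So neither Theorem 1.3 nor the upper bound of Theorem 1.4 extends to the whole class of [1].

## 2 Related Work

The maximum-reward criterion was studied by Quah and Quek [2]. Veviurko et al. [3] and Nägele et al. [4] handle stochastic transitions by augmenting the state. For the related objective of the best of $K$ rollouts, Poiani et al. [5] show that history-dependent policies can beat Markov policies by a factor $1.24-O(1/K)$. They also give an approximation scheme that stores returns on a uniform grid. To our knowledge, the exact loss of Markov policies, a constant factor with constant memory, and the rate $1/m^2$ are new.

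Theorem 1.2 builds on two earlier ideas. The function $\psi$ comes from the prophet inequality of Hill and Kertz [6], which compares the expected maximum of dependent $[0,1]$-valued variables with the best stopping rule. The algorithmic half of the theorem is essentially their inequality, and our chain of prizes follows its extremal martingale. That martingale alone gives no lower bound here, because a policy can collect a reward without stopping.

To force a Markov policy to stop, we adapt the tree construction of Kiefer, Mayr, Shirmohammadi and Totzke [7]. In their trees, a Markov policy's probability of failure is at least $0.008$ times its probability of visiting a target safely. We need a stronger separation, with success probabilities $\eta$ and $1-\eta$, and we prove it directly. They also show that one bit and a step counter suffice for near-optimality under Büchi objectives. Those objectives have only two payoff values, and our one-bit argument is different.

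Section 6 uses adaptive dyadic partitions in the manner of Birman and Solomyak [8]. The rate $1/m^2$ is classical for approximating one convex function. Our task is to keep the errors from accumulating over an arbitrary horizon. Corollary 5.2 uses the representation of norms as expected maxima [9] and a decoupling inequality of Hitczenko [10], whose short proof we include.

## 3 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$.

**Stochastic Systems.** The finite state space has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. The last layer is terminal. Every other state $s$ has finitely many actions. Action $a$ gives reward $r(s,a)$ and leads to a state of the next layer drawn from $T(\cdot\mid s,a)$. Running times refer to rational inputs.

Randomization does not increase $\mathrm{OPT}_m$: one can sample all of a policy's coins in advance and fix the best outcome. Unless stated otherwise, $f=\max$.

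**Value Functions.** Let $V_s(x)$ be the optimal expected maximum of $x\ge0$ and the rewards collected from $s$ onward. Then $V_s(x)=x$ at terminal states, and elsewhere
$$V_s(x)=\max_a\sum_{s'}T(s'\mid s,a)\,V_{s'}\big(x\vee r(s,a)\big).\tag{1}$$
Fix a maximizing action $a(s,x)$. Each $V_s$ is nondecreasing, and $\mathrm{OPT}=V_{s_1}(0)$. Whenever we round the rewards, $V_s$ and $a(s,x)$ refer to the rounded MDP.

## 4 Algorithm without Memory

We start with the easy half of Theorem 1.2.

**High-level Ideas.** A policy that aims only to reach one reward threshold needs no memory, since its behavior after success is irrelevant.

**Dynamic Programming.** For $t>0$, let $U_t(s)=0$ at terminal states. At other states, let $U_t(s)=1$ if some action has reward at least $t$, and let $U_t(s)=\max_a\sum_{s'}T(s'\mid s,a)U_t(s')$ otherwise. The greedy policy is Markov, and it maximizes $\Pr[\max_h r_h\ge t]$ among all policies. We try every positive reward value $t$ and return the policy for which $tU_t(s_1)$ is largest.

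**Approximation Guarantee.** Let $v$ be the value of the returned policy. Then $v\ge tU_t(s_1)$ for every reward value $t$, and hence for every $t>0$. Therefore
$$\mathrm{OPT}\le\int_0^1U_t(s_1)\,dt\le\int_0^1\min\{1,v/t\}\,dt=\psi(v).$$

## 5 Algorithm with One Bit of Memory

In this section we prove Theorem 1.3.

**High-level Ideas.** Describe a way of continuing from a state by the law of its largest future reward $Y$. The natural score $\mathbb E[x\vee Y]$ may favor a different continuation for every running maximum $x$. We replace it by a score of the form $\max\{A(Y)+x,\,B(Y)\}$. Two continuations then serve every $x$: one maximizing $A$ and one maximizing $B$.

For the score to pass through random transitions, it must be concave in the law of $Y$. A maximum of two functions usually has a convex corner, so we design $A$ and $B$ to remove that corner.

**Discretization.** For $c>0$, round every reward down to
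$$\Lambda=\{0\}\cup\{c\,9^j:j\in\mathbb Z\}.$$
Suppose $c=9^\theta$ with $\theta$ uniform on $[0,1]$. A number $r$ is then rounded to a value with mean $8r/(9\ln 9)\ge0.4r$. Rounding commutes with the maximum, so some $c$ gives $V_{s_1}(0)\ge0.4\,\mathrm{OPT}$.

Increasing $c$ until a point of $\Lambda$ meets a positive reward only increases the rounded rewards. It therefore suffices to try each positive reward as $c$.

**The Score.** Let $b_j=\sqrt c\,3^j$. Define $\rho(0)=0$ and
$$\rho(u)=b_j^2+2(u-b_j)^2\qquad\text{for }u\in[b_j,b_{j+1}].$$
This function is continuous and increasing. It satisfies $\rho(u)\le2u^2$, and $\rho(\sqrt x)=x$ for $x\in\Lambda$.

For a finitely supported $Y\ge0$, let $P_Y(t)=\Pr[Y>t]$, and let $\|P_Y\|$ be its norm in $L^2(0,\infty)$. Define
$$A(Y)=4\,\mathbb E Y-2\|P_Y\|^2,\qquad B(Y)=A(Y)+\rho(\|P_Y\|),$$
$$\phi_x(Y)=\max\{A(Y)+x,\;B(Y)\}.$$

**Lemma 5.1.** *For all $x,r\in\Lambda$:*

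1. *$\phi_x(0)=x$ and $\phi_0(Y)\le4\,\mathbb EY$.*
2. *$\phi_x(r\vee Y)\ge\phi_{x\vee r}(Y)$.*
3. *$\phi_x$ is concave under mixtures of laws.*

*Proof.* Part 1 follows from the definitions and $\rho(u)\le2u^2$.

For part 2, write $A(Y)=\int_0^\infty(4P_Y-2P_Y^2)\,dt$. The function $4p-2p^2$ is nondecreasing on $[0,1]$, so $A(r\vee Y)\ge A(Y)$. Also $\|P_{r\vee Y}\|\ge\sqrt r\vee\|P_Y\|$, which gives $\rho(\|P_{r\vee Y}\|)\ge r\vee\rho(\|P_Y\|)$. The two inequalities together prove part 2.

For part 3, write
$$\phi_x(Y)=4\,\mathbb EY+g(\|P_Y\|),\qquad g(u)=\big(x\vee\rho(u)\big)-2u^2.$$
The function $g$ is continuous. Its slope is $-4u$ on $[0,\sqrt x]$, and it is $-4b_j$ on each $[b_j,b_{j+1}]$ with $b_j\ge\sqrt x$. Since $\sqrt x$ is zero or one of the $b_j$, the slope is nonpositive and nonincreasing. So $g$ is concave and nonincreasing, and its composition with a norm is concave. Finally, $\mathbb EY$ and $P_Y$ are linear in the law of $Y$. $\square$

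**Dynamic Programming.** Let $X$ consist of $0$ and the rounded rewards. We define the policy backward from the terminal layer. Let $Y_{s,q}$ be the largest rounded reward it collects from state $s$ with memory $q$. We maintain
$$\max_{q\in\{1,2\}}\phi_x(Y_{s,q})\ge V_s(x)\qquad\text{for all }x\in X.\tag{2}$$
At terminal states $Y_{s,q}=0$, so (2) holds by part 1.

At any other state $s$, form one candidate for each $x\in X$. The candidate plays $a=a(s,x)$ and receives $r=r(s,a)$. On reaching $s'$, it moves to the memory value $q(s')$ that maximizes $\phi_{x\vee r}(Y_{s',q})$. Let $Y^x$ be its largest reward. Parts 2 and 3, followed by (2) at the successors and (1), give
$$\phi_x(Y^x)\ge\sum_{s'}T(s'\mid s,a)\,\phi_{x\vee r}(Y_{s',q(s')})\ge V_s(x).$$

Assign to $(s,1)$ the action and update rule of a candidate with the largest $A$. Assign to $(s,2)$ those of a candidate with the largest $B$. Then for every $x\in X$,
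$$\max_q\phi_x(Y_{s,q})\ge\max\{A(Y_{s,1})+x,\;B(Y_{s,2})\}\ge\phi_x(Y^x),$$
which proves (2) at $s$.

**Output the Policy.** Start with the memory value $q$ that maximizes $\phi_0(Y_{s_1,q})$. By part 1 and (2), the policy has value at least $V_{s_1}(0)/4\ge\mathrm{OPT}/10$.

**Running Time.** Each state has $|X|$ candidates. Each law is supported on $X$ and has rational probabilities of polynomial bit length. Every comparison is between numbers of the form $\alpha-\sqrt\beta$ with $\alpha,\beta$ rational. The algorithm thus runs in polynomial time, which completes the proof of Theorem 1.3.

**Corollary 5.2.** *Let $f(r)=\mathbb E[\max_h\xi_hr_h]$, where the $\xi_h$ are i.i.d., nonnegative and integrable. Then $\mathrm{OPT}_2\ge\mathrm{OPT}/20$. The same bound holds for every $\ell_p$ norm. For the sum of the $K$ largest rewards, $\mathrm{OPT}_2\ge\mathrm{OPT}/32$.*

*Proof.* First suppose $\xi$ has finite support, and scale it into $[0,1]$. After each action $(s,a)$, insert a one-action state $(s,a,\xi)$ with a fresh $\xi$. This state pays $\xi\,r(s,a)$ in place of the original reward, and then makes the original transition. The optimal expected maximum in the new MDP is at least the original $\mathrm{OPT}$. So Theorem 1.3 gives a two-state policy with $\mathbb E[\max_h\xi_hr_h]\ge\mathrm{OPT}/10$.

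Under this policy, $r_h$ may depend on the earlier multipliers. Let $(\xi_h')$ be an independent copy of $(\xi_h)$. Fix $t\ge0$, and let $\tau$ be the first $h$ with $\xi'_hr_h>t$, or $\infty$ if there is none. Given $r_h$ and the event $\tau\ge h$, the variables $\xi_h$ and $\xi'_h$ have the same law. Hence
$$\Pr[\max_h\xi_hr_h>t]\le\Pr[\tau<\infty]+\sum_h\Pr[\tau\ge h,\ \xi_hr_h>t]=2\Pr[\tau<\infty].$$
Integrating over $t$ gives $\mathbb Ef(r)\ge\mathrm{OPT}/20$. Fixing the best values of $\xi_1,\dots,\xi_H$ gives a two-state policy for the original MDP. A general $\xi$ is an increasing limit of finitely supported ones, and the bound passes to the limit because there are finitely many policies.

For $1<p<\infty$, take $\Pr[\xi\le t]=e^{-t^{-p}}$. Then $\max_h\xi_hr_h$ has the law of $\|r\|_p\,\xi$, so $f$ is a multiple of the $\ell_p$ norm. The case $p=\infty$ is Theorem 1.3, and for $p=1$ Markov policies are optimal.

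Finally, take $\xi$ Bernoulli with mean $1/K$, and let $N_t$ count the rewards above $t$. Then $Kf(r)=\int_0^\infty K\big(1-(1-1/K)^{N_t}\big)dt$. This lies between $1-1/e$ and $1$ times $\int_0^\infty\min\{N_t,K\}\,dt$, which is the sum of the $K$ largest rewards. The last claim follows since $(1-1/e)/20>1/32$. $\square$

## 6 Algorithm with General Memory

This section describes the policy of Theorem 1.4. Its analysis is in Appendix A.

**High-level Ideas.** The policy stores an overestimate $z$ of its running maximum and acts as if $z$ were correct. Rounding $z$ upward costs at most the length of the rounding interval times the change in the slope of $V_s$ across it. Each state therefore gets its own grid, which is fine only where $V_s$ bends.

Changing the grid at every step could accumulate error. Two facts prevent this. First, between two record rewards, the dyadic intervals used for rounding are strictly nested. Second, the slope of $V_s$ is at most the probability that no further record occurs. This lets us charge the errors to the last record.

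**Discretization.** Let $n\ge2$ be a power of two, and let $\delta=1/n$. Round the rewards down to multiples of $\delta^2$. For each multiple $z\in[0,3]$ of $\delta^2$, set $p_s(z)=1$ at terminal states. Elsewhere, with $a=a(s,z)$, set
$$p_s(z)=\mathbb 1[r(s,a)\le z]\sum_{s'}T(s'\mid s,a)\,p_{s'}(z).\tag{3}$$
Thus $p_s(z)=\Pr[Y\le z]$, where $Y$ is the largest future reward under the optimal policy started from $(s,z)$.

Running that same policy with initial maximum $y$ gives
$$V_s(y)\ge\mathbb E\big[y\,\mathbb 1[Y\le z]+Y\,\mathbb 1[Y>z]\big]=V_s(z)+(y-z)\,p_s(z).\tag{4}$$
Applying (4) in both directions shows that $p_s$ is nondecreasing.

**The Grid of a State.** A *cell of depth $j$*, for $0\le j\le\log_2n$, is a dyadic interval $I=(I^-,I^+]\subseteq(0,1]$ of length $\delta2^{-j}$. Fix a state $s$, and let $\Delta(I)=p_s(I^+)-p_s(I^-)$.

- The cell is *negligible* if $p_s(I^+)\le\delta^3$.
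- Otherwise its *class* is the integer $i\ge0$ with $8^{-i-1}<p_s(I^+)\le8^{-i}$. In this case $2^{-i}$ is a multiple of $\delta$.
- A cell of class $i$ is *flat* if $p_s(I^++2^{1-i})\le8^{-i}$. Its *weight* $\omega(I)$ is $2^i$ if it is flat, and $1$ otherwise.

Start with the $n$ cells of depth $0$. Repeatedly halve any non-negligible cell of depth $j<\log_2n$ for which
$$\Delta(I)>\delta\,2^{j/2}\,\omega(I)\,p_s(I^+).\tag{5}$$
Let $Z_s$ consist of $0$ and the right endpoints of the final cells.

---
**Algorithm 1** Policy with State-Dependent Grids

1. Set $z_1=0$.
2. For $h=1,\dots,H$:
   - Play $a(s_h,z_h)$. Observe the rounded reward $r_h$ and the state $s_{h+1}$.
   - Let $z_{h+1}$ be the smallest point of $Z_{s_{h+1}}$ that is at least $z_h\vee r_h$.
---

**Running Time.** The memory holds the rank of $z_h$ in $Z_{s_h}$. Recursions (1) and (3), and all the grids, can be computed in time polynomial in $n$ and the input size.

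**Approximation Guarantee.** Appendix A shows that $|Z_s|=O(n)$ and that the loss is at most $20/n^2$.

## 7 Hardness Results

All bounds in this section are unconditional.

**Hard Instance.** The main ingredient is a gadget in which a Markov policy can almost never collect a prize and then continue. We construct it in Appendix B.

**Lemma 7.1.** *For every $\eta\in(0,1)$, there is a finite acyclic system with an entrance, an exit, a sink and a set of prize states, with the following properties. Some two-state policy visits a prize state and reaches the exit with probability at least $1-\eta$. Every policy that fixes one action at each state does so with probability at most $\eta$.*

Fix $v\in(0,1)$ and $L\ge1$, and let $x_i=v^{1-i/L}$ for $0\le i\le L$. Take copies $G_0,\dots,G_L$ of the gadget, and start at the entrance of $G_0$. The prize states of $G_i$ pay $x_i$, and all other rewards are $0$. For $i<L$, the exit of $G_i$ leads to $G_{i+1}$ with probability $x_i/x_{i+1}$, and to the sink otherwise. The exit of $G_L$ leads to the sink.

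To obtain a layered MDP, give each state its own layer in a topological order. Subdivide the transitions with one-action states of reward $0$. Each state is then visited at only one possible time, so a Markov policy fixes one action at each state.

**Necessity of Memory.** Use the two-state policy of Lemma 7.1 in every copy, resetting its memory at each entrance. It collects $x_i$ with probability at least $(1-\eta)^{L+1}v/x_i$. Hence
$$\mathrm{OPT}_2\ge(1-\eta)^{L+1}\Big(v+\sum_{i=1}^L(x_i-x_{i-1})\frac v{x_i}\Big)=(1-\eta)^{L+1}\,v\,\big(1+L(1-v^{1/L})\big).$$

Now fix a Markov policy. Let $c_ix_i$ be the expected largest reward it collects from the entrance of $G_i$ onward. Then $c_L\le1$. Within $G_i$, Lemma 7.1 gives $\Pr[\text{prize}]+\Pr[\text{exit}]\le1+\eta$. So for $i<L$,
$$c_i\le\Pr[\text{prize}]+\Pr[\text{exit}]\,c_{i+1}\le(1+\eta)(1\vee c_{i+1}).$$
It follows that $\mathrm{OPT}_1\le(1+\eta)^Lv$.

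Since $L(1-v^{1/L})\to\ln(1/v)$, choosing $L$ large and then $\eta$ small gives the instance of Theorem 1.2. The function $\psi(v)-v$ has maximum $1/e$, and $v/\psi(v)\to0$ as $v\to0$. This completes the proof of that theorem.

**Necessity of $\Omega(1/\sqrt\varepsilon)$ States.** The remaining examples have four steps:

1. The system moves to a state labeled by a random number $x$.
2. That state pays $x$ and leads to a common state.
3. The agent chooses an action at the common state.
4. A final reward is paid, with a law that depends only on this action.

Steps 1 and 3 pay $0$ when $f=\max$, and they pay $1$ when $f=\min$. An $m$-state policy uses at most $m$ different actions at the common state.

For $f=\max$, let $x$ be uniform on $\{k/(4m):k\in[2m]\}$. Provide one action for each $y$ in this set. Its final reward is $0$, $1/2$ or $1$, with probabilities $y$, $(1-y)^2$ and $y(1-y)$. The expected maximum is
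$$xy+\frac{1-y^2}{2}=\frac{1+x^2}{2}-\frac{(x-y)^2}{2}.$$
The best action is $y=x$. An $m$-state policy has $|x-y|\ge1/(4m)$ with probability at least $1/2$. It therefore loses at least $1/(64m^2)$, which is the lower bound of Theorem 1.4.

**The Minimum Reward.** The same template separates the minimum from the maximum.

**Proposition 7.2.** *Let $f=\min$ and $m\ge1$. The supremum of $\mathrm{OPT}-\mathrm{OPT}_m$ lies in $[1/(144m),\,1/m]$. The infimum of $\mathrm{OPT}_m/\mathrm{OPT}$ is $0$.*

*Proof.* For the upper bound, round the rewards down to $\{0,1/m,\dots,(m-1)/m\}$ and store the running minimum.

For the lower bound, let $x$ be uniform on $\{1/6+k/(12m):k\in[2m]\}$. For $y$ in this set, action $y$ pays $y$ with probability $1-y$, and $0$ otherwise. Its value is $(1-y)\min\{x,y\}$. Compared with action $x$, it loses $x(y-x)$ if $y>x$, and $(x-y)(1-x-y)$ if $y<x$. Both losses are at least $|x-y|/6$. An $m$-state policy has $y\ne x$ with probability at least $1/2$, so it loses at least $1/(144m)$.

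For the ratio, let $x=4^{-k}$ with probability proportional to $2^k$, for $k\in[N]$. Action $l\in[N]$ pays $4^{-l}$ with probability $2^{l-N}$, and $0$ otherwise. Up to a common factor, answering $k$ with $l$ contributes $2^{-|k-l|}$ to the value. Each action contributes at most $3$ in total, while always answering $l=k$ gives $N$. Thus $\mathrm{OPT}_m/\mathrm{OPT}\le3m/N$, and $N$ is arbitrary. $\square$

## 8 Conclusion

For the maximum reward in stochastic environments, Markov policies have the same worst-case guarantee as stopping rules. One bit restores a constant fraction of the optimum, and $m$ states leave a worst-case additive loss of order $1/m^2$. We do not know the best constant in Theorem 1.3. The horizon of our hard instance grows very quickly with the accuracy, so the loss of Markov policies at a given horizon is not determined here. It would also be useful to know which symmetric norms admit a constant factor with constant memory.

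## A Proof of Theorem 1.4

The lower bound was proved in Section 7. The upper bound follows from the next statement.

**Theorem A.1.** *Algorithm 1 uses at most $C_0n$ memory states, for an absolute constant $C_0$. Its value is at least $\mathrm{OPT}-20\delta^2$.*

Indeed, for $m\ge2C_0$, take the largest power of two $n$ with $C_0n\le m$. For smaller $m$, the bound in Theorem 1.4 is trivial once $C\ge4C_0^2$.

**Claim A.2.** *Every state $s$ has $|Z_s|=O(n)$.*

*Proof.* Each split adds one point, so we count the split cells of class $i$ and depth $j$. They are disjoint and lie where $p_s\le8^{-i}$, so their increments $\Delta(I)$ sum to at most $8^{-i}$. By (5), at most $8n2^{-j/2-i}$ of them are flat, and at most $8n2^{-j/2}$ are not flat.

The right endpoints of two non-flat cells of class $i$ differ by less than $2^{1-i}$, since otherwise the left cell would be flat. So there are also at most $2n2^{j-i}$ non-flat cells of class $i$ and depth $j$. Combining the two bounds, the number of non-flat split cells is at most
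$$\big(8n2^{-j/2}\big)^{3/4}\big(2n2^{j-i}\big)^{1/4}\le8n\,2^{-j/8-i/4}.$$
Summing the flat and non-flat counts over $i,j\ge0$ gives $O(n)$. $\square$

We turn to the value. Call step $h$ a *record* if $r_h>z_h$. Let $x_h$ be the reward of the last record before step $h$, or $0$ if there is none. Then $x_h\le z_h$.

A *rounding* occurs at time $h+1$ if $z_{h+1}>z_h\vee r_h$. Its cell is the final cell of $s_{h+1}$ that contains $z_h\vee r_h$. An *epoch* consists of the roundings after one record and before the next, or before the end of the trajectory. There are no roundings before the first record, because $0\in Z_s$.

**Claim A.3.** *The cells of an epoch form a strictly increasing chain, and each contains the reward of the record that began the epoch.*

*Proof.* The first cell contains that reward by definition. Suppose cell $I$ is followed by cell $J$. Then $I^+\in J$ and $I^+\ne J^+$. Intersecting dyadic intervals are nested, and $J\subseteq I$ would force $J^+=I^+$. Hence $I\subsetneq J$. $\square$

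**Claim A.4.** *We have $\mathbb E[x_{H+1}]\ge V_{s_1}(0)-\mathbb E\sum|I|\,\Delta(I)$, where the sum is over all roundings and $I$ is the cell of the rounding.*

*Proof.* Define
$$\Phi(s,z,x)=V_s(z)-(z-x)\,p_s(z).$$
Along the trajectory, $\Phi$ starts at $V_{s_1}(0)$ and ends at $x_{H+1}$.

A transition, before rounding, preserves $\Phi$ in expectation. If the step is not a record, this follows from (1) and (3). If it is a record with reward $r$, then $p_s(z)=0$, so $\Phi=V_s(z)=\mathbb E V_{s'}(r)=\mathbb E\,\Phi(s',r,r)$.

Now consider a rounding from $z$ to $z'$ at state $s$. By (4),
$$\Phi(s,z,x)-\Phi(s,z',x)\le(z'-x)\big(p_s(z')-p_s(z)\big).$$
By Claim A.3, the points $x,z,z'$ all lie in $I$. So the right side is at most $|I|\Delta(I)$. $\square$

**Claim A.5.** *Let $F_i$ be the event that the last epoch uses a flat cell of class $i$. Then $\Pr[F_i]\le2\cdot4^{-i}$.*

*Proof.* Put $u=2^{-i}$. For $t\in\{2u,3u,\dots,1+u\}$, define
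$$D_h=V_{s_h}(t\vee z_h)-V_{s_h}(z_h)=\big(V_{s_h}(t)-V_{s_h}(z_h)\big)_+.$$
This is a nonnegative supermartingale. Indeed, the action played is optimal in (1) for $z_h$ and feasible for $t\vee z_h$, and rounding upward cannot increase $D$. Its final value is $(t-z_{H+1})_+$.

Let $\tau_t$ be the first time at which $z_h\in(t-2u,\,t-u]$ and $p_{s_h}(t)\le u^3$. At that time, (4) gives $D_h\le(t-z_h)\,p_{s_h}(t)\le2u^4$. By optional stopping and Markov's inequality,
$$\Pr[\tau_t<\infty\text{ and }z_{H+1}\le t-u]\le2u^3.\tag{6}$$

Suppose $F_i$ occurs through a rounding at time $h$. Choose $t$ with $z_h\in(t-2u,\,t-u]$. Flatness gives $p_{s_h}(t)\le p_{s_h}(z_h+2u)\le u^3$, so $\tau_t\le h$. No record follows, and $t-u$ belongs to every grid because it is a multiple of $\delta$ in $(0,1]$. Hence $z_{H+1}\le t-u$. Summing (6) over the $1/u$ values of $t$ proves the claim. $\square$

*Proof of Theorem A.1.* Claim A.2 bounds the memory. It remains to bound the sum in Claim A.4.

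Each rounding raises $z$ by at least $\delta^2$, so there are at most $\delta^{-2}$ roundings. One with a negligible cell costs at most $\delta^4$. These roundings cost at most $\delta^2$ in total.

Consider any other rounding, at time $h$, with a cell $I$ of depth $j$. A cell of maximal depth contains only one multiple of $\delta^2$ and causes no rounding. So $j<\log_2 n$, and $I$ fails (5). This gives
$$|I|\,\Delta(I)\le\delta^2\,2^{-j/2}\,\omega(I)\,p_{s_h}(z_h).$$

Given the history up to time $h$, the probability that no step $h,\dots,H$ is a record is at least $p_{s_h}(z_h)$. This follows by backward induction from (3), since rounding upward cannot decrease $p_s$. When no record follows, the rounding belongs to the last epoch. Hence the expected total cost of these roundings is at most
$$\delta^2\;\mathbb E\sum_{I}2^{-\mathrm{depth}(I)/2}\,\omega(I),$$
where the sum is over the non-negligible cells of the last epoch.

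By Claim A.3, these cells have distinct depths. By Claim A.5, their largest weight has expectation at most $1+\sum_{i\ge0}2^i\cdot2\cdot4^{-i}=5$. So the expected cost is at most $5\delta^2\sum_{j\ge0}2^{-j/2}<18\delta^2$.

Rounding the rewards gives $V_{s_1}(0)\ge\mathrm{OPT}-\delta^2$, and the true maximum reward is at least $x_{H+1}$. The total loss is therefore at most $20\delta^2$. $\square$

## B Lower Bounds

This appendix proves Lemma 7.1. Choose
$$k=\Big\lceil\frac6\eta\ln\frac1\eta\Big\rceil,\qquad \ell=\Big\lceil2^k\ln\frac1\eta\Big\rceil,\qquad\gamma=\frac{\eta}{6\ell},$$
and an integer $d\ge3$ with $(2/3)^d\le\eta/2$.

### B.1 The Gadget

The gadget performs a depth-first search of the complete ordered $d$-ary tree of depth $\ell$. Each non-root node $w$ has states $\mathrm{in}(w)$ and $\mathrm{out}(w)$. At $\mathrm{in}(w)$ there are two actions.

- *Skip* leads to $\mathrm{out}(w)$.
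- *Try* leads to the sink with probability $\gamma$. Otherwise a fair coin declares $w$ open or closed:
  - If $w$ is closed, the next state is $\mathrm{out}(w)$.
  - If $w$ is an open internal node, the next state is the in-state of its first child.
  - If $w$ is an open leaf, the agent visits a prize state belonging to $w$, and then $\mathrm{out}(w)$.

The state $\mathrm{out}(w)$ leads to the in-state of the next sibling of $w$, or to the out-state of its parent if there is no next sibling. The entrance is the in-state of the root's first child. The exit is the out-state of the root's last child.

Sample all the fair coins in advance. The *ideal run* of a policy is its run on these coins when transitions to the sink are disabled. If the ideal run tries $N$ nodes, then the real run agrees with it with probability $(1-\gamma)^N$. Otherwise the real run ends in the sink.

### B.1 One Bit Succeeds

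Consider the policy that tries every node it meets until it finds a prize, and skips every node afterward. It needs two memory states.

In its ideal run, consider a tried node of height $j$, where leaves have height $0$. Let $\alpha_j$ be the probability of finding no prize in its subtree. Let $N_j$ be the expected number of nodes tried in that subtree. Then $\alpha_0=1/2$, $N_0=1$, and
$$\alpha_j=\frac{1+\alpha_{j-1}^d}{2},\qquad N_j=1+\frac{N_{j-1}}2\sum_{i=0}^{d-1}\alpha_{j-1}^i=1+N_{j-1}\frac{1-\alpha_j}{1-\alpha_{j-1}}.$$
Since $d\ge3$, induction gives $\alpha_j\le2/3$. Dividing the second recursion by $1-\alpha_j$ then gives $N_j/(1-\alpha_j)\le3(j+1)$.

The whole ideal run therefore tries $N_{\ell-1}\sum_{i<d}\alpha_{\ell-1}^i\le3\ell$ nodes in expectation. It finds no prize with probability at most $(2/3)^d$. So the real run fails with probability at most $(2/3)^d+3\ell\gamma\le\eta$.

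### B.2 Markov Policies Fail

Fix one action at each state. In the ideal run, a node is tried exactly when the policy selects *try* at that node and at all its non-root ancestors, and those ancestors are all open. So the number $Q_j$ of tried nodes at depth $j$ depends only on the coins at smaller depths.

Let $E_j$ be the event that some tried node at depth $j$ is open. Given the coins at smaller depths, it has probability $1-2^{-Q_j}$. Visiting a prize requires all of $E_1,\dots,E_\ell$. Conditioning on one depth at a time gives
$$\Pr[\text{prize and exit}]\le\mathbb E\prod_{j=1}^{\ell}(1-\gamma)^{Q_j}\,\mathbb 1[E_j]\le\sup_{z\ge0}\big((1-\gamma)^z(1-2^{-z})\big)^{\ell}.$$

If $z\ge k$, the expression is at most $e^{-\gamma k\ell}=e^{-\eta k/6}\le\eta$. If $z\le k$, it is at most $(1-2^{-k})^\ell\le\eta$. This proves Lemma 7.1. $\square$
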